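\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemm}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}

\title{Falling Off the Razor's Edge:\\ Which Subnetworks of Deep Networks Attract Gradient Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Subnetworks contain critical points of the squared loss for non-negligible sets of data, and this has been proposed as a geometric explanation of sparsity bias. We determine which types of subnetworks can attract training. We consider Multi-Layer Perceptrons (MLPs) and multi-channel Convolutional Neural Networks (CNNs) of any depth, whose activation is Tanh or a generic polynomial of large degree. For large datasets, a type of subnetwork contains local minima with positive probability if, and only if, in every layer that has lost neurons, each remaining neuron has a single outgoing weight. For generic data, the critical subnetworks of all other types are strict saddles, unless they compute the zero function. In particular, consider an MLP with at least two neurons in each hidden layer. With one output, gradient flow converges to subnetworks with positive probability. With two or more outputs, and more generic samples than weights, the loss has the strict saddle property away from the zero function, and every local minimum is non-degenerate and uses every weight.
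\end{abstract}

\section{Introduction}

Trained neural networks often contain neurons that can be removed or merged. Neuroalgebraic geometry \citep{marchetti} looks for the cause of this \emph{sparsity bias} in the geometry of the function space of the network and of its parametrization. For MLPs with a generic polynomial activation, \citet{smk} proved that subnetworks often give singular points of the function space. They also proved that subnetworks are \emph{critically exposed}: they contain critical points of the squared loss for a set of targets with non-empty interior. This does not happen for single-channel CNNs.

They left open what type of critical points these are and, in particular, whether they are local minima for non-negligible sets of targets. The proposed explanation of sparsity depends on the answer, because randomly initialized gradient flow almost surely avoids strict saddles \citep{lee,bah}. The question is also a central obstacle to a second-order description of the loss landscape. The parametrization is degenerate at subnetworks, so the usual transversality arguments give no information there.

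In this work, we answer the question for deep MLPs and multi-channel CNNs. We work in the bias-free model of \citet{smk}, with the same activation in every layer. Besides their generic polynomials, we cover Tanh.

\textbf{Repelling subnetworks:} The \emph{type} of a weight lists the layer widths that remain after useless neurons are deleted and equal ones are merged. We call a type \emph{admissible} if, in each layer that has shrunk, the remaining neurons have a single outgoing weight. For generic data, every critical point of non-admissible type that computes a non-zero function is a strict saddle (Theorem~\ref{thm:repel}). So is every such point with a dead neuron, which includes the strict subnetworks of \citet{smk}. The only requirement on the sample size is that it exceed the number of non-zero weights after merging. The ambient network can be arbitrarily wide.

\textbf{Attracting subnetworks:} Conversely, every admissible type contains local minima with an open basin of attraction, for an open set of data (Theorem~\ref{thm:attract}). The classification of types is therefore complete.

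\textbf{Loss landscape:} It follows that an architecture has attracting subnetworks exactly when some hidden layer has at least two neurons, each with a single outgoing weight. For every other architecture, and generic data with more samples than weights, each critical point with a non-zero function is a strict saddle or a non-degenerate minimum. The local minima are finite in number, and none of them has a vanishing weight (Theorem~\ref{thm:landscape}).

Thus, critical exposedness by itself does not bias gradient flow towards sparsity. A second output already removes all attracting subnetworks of an MLP with hidden widths at least two, although its subnetworks remain singular and critically exposed.

\section{Related Work}

\paragraph{Algebraic geometry of deep learning.} For monomial activations of large degree, \citet{occam} show that the parametrization is critical exactly at subnetworks. \citet{ribot} ask whether subnetworks contain local minima of the loss in \emph{function space} for an open set of targets, and give a negative answer for a wide range of MLPs. This transfers to parameter space only where the parametrization is locally open, and it does not produce negative curvature. We work in parameter space, where training takes place and where the answer is different (Remark~\ref{rem:spurious}). Linear independence of compositions with a generic polynomial has been studied by \citet{kmmm} and \citet{chang} for the purpose of identifiability. We need a version involving derivatives of the activation. For Tanh, our use of poles follows \citet{fefferman} and \citet{vlacic}.

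\paragraph{Splitting neurons.} \citet{fa} showed that duplicating a neuron turns a critical point of a shallow network into a line of critical points, part of which consists of local minima when a certain matrix is definite. Such embeddings were developed further by \citet{simsek} and \citet{zhang}, and their shallow geometry by \citet{plateau}. The works closest to ours are those of \citet{semiflat} and \citet{petzka}. The former obtain saddles for several outputs, provided that a certain mixed block of the Hessian is non-zero. The latter obtain local minima in deep networks, provided that this block vanishes, which is automatic when the next layer has one neuron. We use the same block, and Theorem~\ref{thm:attract} builds on these constructions. Our main contribution is necessity: for generic data, no other mechanism stabilizes a subnetwork, however its layers degenerate. For shallow sigmoid networks with scalar input, \citet{ding} found sub-optimal minima for label sets of positive measure.

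\paragraph{Generic loss landscapes.} Strict and non-strict saddles have been classified for deep linear networks \citep{achour}. For shallow sigmoidal networks and sufficiently many generic samples, \citet{sontag} proved finiteness of the critical points that are not subnetworks. Our dimension count over datasets is in the spirit of his. Deep non-linear networks are known to have degenerate critical points \citep{cooper}, and we identify the architectures for which non-strict saddles occur only at the zero function.

\section{Background}

\subsection{Genericity}

All sets and families below are definable in the real field with exponentiation, which is o-minimal \citep{wilkie}. Such sets have a well-behaved dimension \citep{dries}. In particular, the union of a definable $m$-dimensional family of sets of codimension greater than $m$ has positive codimension. A property is \emph{generic} if it holds outside a definable set of positive codimension. The closure of such a set has measure zero. For semi-algebraic sets, this is genericity in the Zariski sense.

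Throughout, \emph{$\sigma$ is either $\tanh$, or a generic polynomial with $\sigma(0)=0$ whose degree $r$ is large enough in terms of the architecture.} In both cases $\sigma'(0)\neq0$. Whenever we compare neurons up to a sign $\pm$, the minus sign is allowed only for $\tanh$.

\subsection{Networks and Subnetworks}\label{sec:nets}

An \emph{architecture} consists of a depth $L\geq2$, channel numbers $\mathbf d=(d_0,\dots,d_L)$, filter sizes $k_1,\dots,k_L$, and strides $s_1,\dots,s_L$. The input variables are $x_i[t]$, for $1\le i\le d_0$ and $t\in\mathbb Z$. Let $\tau_0$ be the operator on functions that replaces each $x_i[t]$ by $x_i[t+1]$, and put $\tau_l=\tau_0^{s_1\cdots s_l}$. Starting from $z_{0,i}=x_i[0]$, weights $\W=(W_1,\dots,W_L)\in\cW$ define
\begin{equation}\label{eq:net}
p_{l,i}=\sum_{j=1}^{d_{l-1}}\sum_{\kappa=0}^{k_l-1}W_l[i,j,\kappa]\;\tau_{l-1}^{\kappa}z_{l-1,j},\qquad z_{l,i}=\sigma(p_{l,i}).
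\end{equation}
The network computes $f_\W=(p_{L,1},\dots,p_{L,d_L})$, a function of finitely many input variables. If all $k_l=1$, this is an MLP and the channels are its neurons.

A hidden channel \emph{vanishes} if $p_{l,i}=0$. Two non-vanishing channels of a hidden layer are \emph{equivalent} if $p_{l,j}=\pm\tau_l^tp_{l,i}$ for some $t\in\mathbb Z$. The sign and the shift $t$ are then unique, and $t=0$ for MLPs. Each input or output channel forms a class of its own. We choose a member of each class $C$ and denote its functions by $p_C,z_C$. A \emph{unit} of layer $l$ is a pair $u=(C,t)$, with $p_u=\tau_l^tp_C$ and $z_u=\tau_l^tz_C$. Collecting terms in \eqref{eq:net} gives
\[
p_C=\sum_u w_{C,u}\,z_u,
\]
where $u$ runs over the units of the preceding layer. We call the $w_{C,u}$ the \emph{merged weights}. Input and output classes are \emph{essential}. A hidden class is essential if a chain of non-zero merged weights leads from it to an output.

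\begin{defn}
The \emph{type} of $\W$ is $\mathbf n=(n_0,\dots,n_L)$, where $n_l$ is the number of essential classes of layer $l$. We call $\W$ a \emph{subnetwork} if $\mathbf n\neq\mathbf d$. The \emph{size} of $\W$ is its number of non-zero merged weights.
\end{defn}

For MLPs, this includes all the subnetworks of \citet{smk}, as well as those with repeated neurons. The size is at most the number of non-zero entries of $\W$, hence at most $\dim\cW$. If $f_\W\neq0$, then all $n_l\geq1$.

A channel of layer $l$ in a network with channel numbers $\mathbf n$ has $k_{l+1}n_{l+1}$ outgoing weights. This number decides stability.

\begin{defn}
A sequence $\mathbf n$ with $1\le n_l\le d_l$, $n_0=d_0$ and $n_L=d_L$ is an \emph{admissible} type if
\[
n_l<d_l\quad\Longrightarrow\quad k_{l+1}\,n_{l+1}=1\qquad\text{for }1\le l\le L-1.
\]
\end{defn}

\subsection{Optimization}

A dataset $(x^a,y^a)_{a=1}^N$ defines the loss $\cL(\W)=\frac12\sum_a\|f_\W(x^a)-y^a\|^2$. Put
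\[
\langle g,h\rangle=\sum_a g(x^a)\cdot h(x^a),\qquad \rho(h)=\sum_a\bigl(f_\W(x^a)-y^a\bigr)\cdot h(x^a).
\]
For directions $\xi,\nu\in\cW$, we have
\begin{equation}\label{eq:hess}
\partial_\xi\cL=\rho(\partial_\xi f),\qquad \partial_\nu\partial_\xi\cL=\langle\partial_\nu f,\partial_\xi f\rangle+\rho(\partial_\nu\partial_\xi f).
\end{equation}
A critical point is a \emph{strict saddle} if its Hessian has a negative eigenvalue, and a \emph{non-degenerate minimum} if its Hessian is positive definite.

For polynomial $\sigma$, we also allow $N=\infty$, which denotes the setting of \citet{smk}. Here $\langle\cdot,\cdot\rangle$ is any fixed scalar product on the space $\mathcal V$ of polynomial maps of degree at most $r^{L-1}$. The data is a target $f^*\in\mathcal V$, the loss is $\frac12\|f_\W-f^*\|^2$, and $\rho=\langle f_\W-f^*,\cdot\rangle$.

\section{Results}

We first state the algebraic fact on which our arguments rest. We then classify subnetworks and deduce the consequences for the loss landscape.

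\subsection{Independence of Neurons}

For an MLP with $L$ layers, let $\cA_l$ be the space of functions that are polynomials of degree at most $L+1$ in the inputs and in $\sigma(p),\sigma'(p),\sigma''(p)$, where $p$ ranges over the pre-activations of layers $1,\dots,l$.

\begin{prop}\label{prop:free}
Fix $L$ and $D$. Let $\sigma$ be $\tanh$, or a generic polynomial with $\sigma(0)=0$ of large enough degree depending on $L,D$. Consider any MLP with $L$ layers, widths at most $D$, and arbitrary weights. Let $p_1,\dots,p_m$ be non-zero pre-activations of a hidden layer $l$, with $p_i\neq\pm p_j$ for $i\ne j$. If
\[
a_0+\sum_{i=1}^m\bigl(a_i\,\sigma(p_i)+b_i\,\sigma'(p_i)+c_i\,\sigma''(p_i)\bigr)=0
\]
with coefficients in $\cA_{l-1}$, then all the coefficients are zero.
\end{prop}

We prove this in Appendix~\ref{app:free}. It is important that one activation works for \emph{all} weights, since we apply the statement at degenerate ones. The proposition also applies to the units of a CNN. Indeed, finitely many units, together with those on which they depend, form an MLP, and the number of units in our arguments is bounded in terms of the architecture.

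\subsection{Repelling Subnetworks}

\begin{thm}\label{thm:repel}
Fix an architecture and $N$. For generic data, the following holds. Let $\W$ be a critical point of $\cL$ with $f_\W\neq0$ and of size less than $N$. If $\W$ is not a strict saddle, then:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item no hidden channel vanishes, and every class is essential;
\item equivalent channels are equal up to sign, so that merging them gives a network with channel numbers $\mathbf n$ and the original filter sizes;
\item no weight of this merged network is zero;
\item the type $\mathbf n$ is admissible.
\end{enumerate}
\end{thm}

\begin{proof}[Outline]
The complete proof is in Appendix~\ref{app:repel}. Suppose that $f_\W$ depends on $e$ non-zero merged weights. Criticality in these weights says that $\rho$ annihilates an $e$-dimensional space $T$ of functions. This gives $e$ equations in $e$ unknowns, so generic data cannot satisfy a further independent equation.

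At a subnetwork, there are typically lines $\W+\R\nu$ along which the function is constant. If the Hessian is positive semi-definite, then $\nu$ lies in its kernel, and $\rho$ annihilates every $\partial_\nu\partial_\xi f$. For each violation of (i)--(iv), we exhibit first or second derivatives of $f$ that $\rho$ annihilates. Proposition~\ref{prop:free} shows that, modulo $T$, they give more equations than new unknowns.
\end{proof}

The condition on the size is automatic when $N>\dim\cW$. Some such condition is necessary, since a subnetwork that interpolates the data is a global minimum. The zero function must also be excluded, since the Hessian vanishes at $\W=0$ when $L\geq3$. However, the zero function contributes no minima.

\begin{prop}\label{prop:zero}
For generic data, no local minimum of $\cL$ has $f_\W=0$.
\end{prop}

The proof is in Appendix~\ref{app:zero}.

\subsection{Attracting Subnetworks}

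\begin{thm}\label{thm:attract}
Let $\mathbf n$ be admissible and let $N$ be large enough. For a non-empty open set of data, $\cL$ has a local minimum $\W^*$ of type $\mathbf n$ such that every gradient flow trajectory starting near $\W^*$ converges to a local minimum of type $\mathbf n$.
\end{thm}

The proof, given in Appendix~\ref{app:attract}, duplicates the channels of a network with channel numbers $\mathbf n$. Admissibility implies that the whole affine space of equivalent weights obtained in this way is critical. We then choose the residual so that separating any of the copies increases the loss.

\begin{rmk}\label{rem:spurious}
For generic data with $N>\dim\cW$, a subnetwork that is a local minimum is never a global one, nor a local minimum in function space. Indeed, by Theorem~\ref{thm:repel} and Proposition~\ref{prop:zero}, it has two channels that are equal up to sign. The same function is therefore computed by weights with a vanishing channel, and these are not a local minimum. Hence the attractors of Theorem~\ref{thm:attract} are created by the parametrization, in agreement with \citet{ribot}.
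\end{rmk}

\subsection{Comparison of Architectures}

Call a hidden layer $l$ a \emph{funnel} if $d_l\geq2$ and $k_{l+1}d_{l+1}=1$.

\begin{thm}\label{thm:landscape}
If the architecture has a funnel and $N$ is large enough, then for a non-empty open set of data, gradient flow converges to a subnetwork from a non-empty open set of initial weights.

If the architecture has no funnel and the data is generic, then every local minimum has size at least $\min(N,\dim\cW)$. If in addition $N>\dim\cW$, then:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item every critical point with $f_\W\neq0$ is a strict saddle or a non-degenerate minimum;
\item there are finitely many local minima, all are non-degenerate, and none is a subnetwork or has a zero weight;
\item from almost every initial weight with loss below that of the zero function, gradient flow is either unbounded or converges to one of these minima.
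\end{enumerate}
\end{thm}

\begin{proof}
If $l$ is a funnel, replacing $d_l$ by $1$ in $\mathbf d$ gives an admissible type, and Theorem~\ref{thm:attract} applies. Conversely, if $\mathbf n\neq\mathbf d$ is admissible, the last layer with $n_l<d_l$ is a funnel.

Suppose that there is no funnel. Consider a critical point with $f_\W\ne0$ and size less than $N$ that is not a strict saddle. By Theorem~\ref{thm:repel}, it has type $\mathbf d$ and no zero weight, so its size is $\dim\cW$. Together with Proposition~\ref{prop:zero}, this proves the bound on the size of local minima.

Now let $N>\dim\cW$. At weights of type $\mathbf d$, the partial derivatives of $f_\W$ are linearly independent functions (consequence (I) of Lemma~\ref{lem:peel}). By the second part of Lemma~\ref{lem:count}, for generic data they remain independent on the sample at every critical point of type $\mathbf d$. On the open set of weights and data where they are independent on the sample, the map $\nabla\cL$ is a submersion, as one sees by varying the labels. By parametric transversality, for generic data these critical points have invertible Hessian. This proves (a).

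With Proposition~\ref{prop:zero}, it follows that all local minima are non-degenerate, have type $\mathbf d$ and have no zero weight. They form a discrete definable set, which is finite. This proves (b).

Finally, bounded gradient trajectories of an analytic function converge to a critical point \citep{loj}. By the center-stable manifold theorem, the initial points of trajectories converging to strict saddles form a null set \citep{lee,bah}. Since the loss decreases along the flow, (c) follows from (a).
\end{proof}

For an MLP whose hidden widths are at least two, there is a funnel exactly when $d_L=1$. In that case, the admissible types are
\[
(d_0,\dots,d_{m-1},\,n_m,\,1,\dots,1),\qquad 1\le m\le L-1,\quad 1\le n_m\le d_m.
\]
Once a layer has lost a neuron, every later layer must collapse to a single neuron. For example, when $\mathbf d=(3,4,4,4,1)$, the type $(3,4,2,1,1)$ can attract gradient flow, while the type $(3,4,2,2,1)$ cannot.

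A CNN whose filters after the first layer have size at least two has no funnel, whatever its numbers of channels and outputs. Such a network has no attracting subnetworks with non-zero function. The absence of bias found by \citet{smk} for one channel thus persists, in this sense, for many channels.

\section{Conclusions, Limitations, and Future Work}

We have classified the types of subnetworks of deep MLPs and CNNs that contain local minima for non-negligible sets of data. For architectures without a funnel there are none, and the loss is generically a strict saddle function away from the zero function. Several questions remain.

\paragraph{Other sources of sparsity.} Our results concern exact sparsity under the unregularized loss with generic data. They do not exclude sparsity caused by weight decay, by gradient noise \citep{chen}, or by labels generated exactly by a small teacher. Nor do they bound how close a local minimum can be to a subnetwork.

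\paragraph{Zero and infinity.} We do not know whether the non-strict saddles at the zero function can attract a set of positive measure. We also do not analyze unbounded trajectories, along which neurons may merge asymptotically.

\paragraph{Other models.} We have not treated biases or pooling. Activations such as GELU and SoftPlus satisfy $\sigma(t)-\sigma(-t)=t$, so pairs of their neurons can compute linear maps. This may produce further attractors.

\begin{thebibliography}{99}\small
\bibitem[Achour et~al.(2024)]{achour} E.~M. Achour, F.~Malgouyres, and S.~Gerchinovitz. The loss landscape of deep linear neural networks: a second-order analysis. \emph{JMLR}, 25, 2024.
\bibitem[Ax(1971)]{ax} J.~Ax. On Schanuel's conjectures. \emph{Annals of Mathematics}, 93:252--268, 1971.
\bibitem[Bah et~al.(2022)]{bah} B.~Bah, H.~Rauhut, U.~Terstiege, and M.~Westdickenberg. Learning deep linear neural networks: Riemannian gradient flows and convergence to global minimizers. \emph{Information and Inference}, 11, 2022.
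\bibitem[Chang and Hendi(2026)]{chang} X.~Chang and Y.~Hendi. Linear independence of polynomial compositions with bounded input degree. arXiv:2610.20825, 2026.
\bibitem[Chen et~al.(2023)]{chen} F.~Chen, D.~Kunin, A.~Yamamura, and S.~Ganguli. Stochastic collapse: how gradient noise attracts SGD dynamics towards simpler subnetworks. \emph{NeurIPS}, 2023.
\bibitem[Cooper(2020)]{cooper} Y.~Cooper. The critical locus of overparameterized neural networks. arXiv:2005.04210, 2020.
\bibitem[Ding et~al.(2019)]{ding} T.~Ding, D.~Li, and R.~Sun. Sub-optimal local minima exist for neural networks with almost all non-linear activations. arXiv:1911.01413, 2019.
\bibitem[Ding et~al.(2026)]{plateau} T.~Ding, D.~Li, and R.~Sun. A geometric characterization of the stationary plateau for two-layer neural networks. arXiv:2606.04327, 2026.
\bibitem[van~den Dries(1998)]{dries} L.~van~den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
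\bibitem[Fefferman(1994)]{fefferman} C.~Fefferman. Reconstructing a neural net from its output. \emph{Revista Matem\'atica Iberoamericana}, 10, 1994.
\bibitem[Fukumizu and Amari(2000)]{fa} K.~Fukumizu and S.~Amari. Local minima and plateaus in hierarchical structures of multilayer perceptrons. \emph{Neural Networks}, 13:317--327, 2000.
\bibitem[Fukumizu et~al.(2019)]{semiflat} K.~Fukumizu, S.~Yamaguchi, Y.~Mototake, and M.~Tanaka. Semi-flat minima and saddle points by embedding neural networks to overparameterization. \emph{NeurIPS}, 2019.
\bibitem[Kohn et~al.(2026a)]{occam} K.~Kohn, G.~L. Marchetti, F.~Shabir, V.~Shahverdi, and W.~Wang. Singular learning and Occam's razor in deep monomial networks. arXiv:2606.28464, 2026.
\bibitem[Kohn et~al.(2026b)]{kmmm} K.~Kohn, G.~L. Marchetti, A.~Massarenti, and M.~Mella. Linear independence of polynomial compositions and identifiability of deep neural networks. arXiv:2608.27113, 2026.
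\bibitem[Lee et~al.(2019)]{lee} J.~D. Lee, I.~Panageas, G.~Piliouras, M.~Simchowitz, M.~I. Jordan, and B.~Recht. First-order methods almost always avoid strict saddle points. \emph{Mathematical Programming}, 176, 2019.
\bibitem[{\L}ojasiewicz(1984)]{loj} S.~{\L}ojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. \emph{Seminari di Geometria 1982--1983}, Bologna, 1984.
\bibitem[Marchetti et~al.(2025)]{marchetti} G.~L. Marchetti, V.~Shahverdi, S.~Mereta, M.~Trager, and K.~Kohn. Algebra unveils deep learning: an invitation to neuroalgebraic geometry. arXiv:2501.18915, 2025.
\bibitem[Petzka and Sminchisescu(2021)]{petzka} H.~Petzka and C.~Sminchisescu. Non-attracting regions of local minima in deep and wide neural networks. \emph{JMLR}, 22, 2021.
\bibitem[Ribot et~al.(2026)]{ribot} \'A.~Ribot, Y.~Alexandr, and A.~Seigal. Do neural models prefer their submodels? arXiv:2610.28439, 2026.
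\bibitem[Shahverdi et~al.(2026)]{smk} V.~Shahverdi, G.~L. Marchetti, and K.~Kohn. Learning on a razor's edge: identifiability and singularity of polynomial neural networks. \emph{ICLR}, 2026. arXiv:2505.11846.
\bibitem[\c{S}im\c{s}ek et~al.(2021)]{simsek} B.~\c{S}im\c{s}ek, F.~Ged, A.~Jacot, F.~Spadaro, C.~Hongler, W.~Gerstner, and J.~Brea. Geometry of the loss landscape in overparameterized neural networks: symmetries and invariances. \emph{ICML}, 2021.
\bibitem[Sontag(1996)]{sontag} E.~D. Sontag. Critical points for least-squares problems involving certain analytic functions, with applications to sigmoidal nets. \emph{Advances in Computational Mathematics}, 5, 1996.
\bibitem[Vla\v{c}i\'c and B\"olcskei(2021)]{vlacic} V.~Vla\v{c}i\'c and H.~B\"olcskei. Affine symmetries and neural network identifiability. \emph{Advances in Mathematics}, 376, 2021.
\bibitem[Wilkie(1996)]{wilkie} A.~J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{Journal of the AMS}, 9, 1996.
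\bibitem[Zhang et~al.(2022)]{zhang} Y.~Zhang, Y.~Li, Z.~Zhang, T.~Luo, and Z.-Q.~J. Xu. Embedding principle: a hierarchical structure of loss landscape of deep neural networks. \emph{Journal of Machine Learning}, 1, 2022.
\end{thebibliography}

\appendix
\section*{Appendix}

\section{Proof of Proposition~\ref{prop:free}}\label{app:free}

\subsection{Generic Polynomials}

Delete zero rows and merge equal rows of the hidden weight matrices, layer by layer. This does not change the set of non-zero pre-activations, so we may assume that each of these matrices has non-zero, pairwise distinct rows. We prove by induction on $l$ that a generic $\sigma$ has the following property.

\begin{quote}
$(P_l)$\quad For all such weights, no non-zero polynomial $\Phi$ of degree at most $L+2$ vanishes identically when evaluated at the inputs $x$ and at $\sigma(p_u),\sigma'(p_u),\sigma''(p_u)$, where $u$ runs over the neurons of layers $1,\dots,l$.
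\end{quote}

This implies the proposition, because a non-trivial relation gives such a $\Phi$. The property $(P_0)$ is trivial.

There are finitely many choices of widths, so we fix one. Let $M$ be the dimension of the space of pairs $(\W,\Phi)$, which does not depend on $r$. It suffices to prove that, for a fixed pair, the activations that satisfy $(P_{l-1})$ and make $\Phi$ vanish form a set of codimension at least $M+1$.

Let $\sigma_0$ belong to this set. For distinct neurons $u,v$ of layers at most $l$, both $p_u$ and $p_u-p_v$ are non-zero linear forms in the inputs and the activations of layers at most $l-1$. By $(P_{l-1})$, they are non-zero functions. They vanish at $x=0$, so they are non-constant. We can thus choose inputs $x^1,\dots,x^{M+1}$ such that the numbers $t_{u,a}=p_u(x^a)$ are non-zero and pairwise distinct, and each polynomial $\Phi(x^a,\cdot)$ is non-zero. Consider the polynomial map
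\[
\Psi\colon\sigma\longmapsto\bigl(\sigma^{(j)}(p_u(x^a))\bigr)_{u,\,a,\,0\le j\le2},
\]
where $p_u$ is computed with the activation $\sigma$. Its derivative at $\sigma_0$ in a direction $\psi$ has entries
\[
\psi^{(j)}(t_{u,a})+\text{(terms linear in the values $\psi(t_{v,a})$ at neurons $v$ of earlier layers)}.
\]
If $r\geq3LD(M+1)$, Hermite interpolation prescribes all the $\psi^{(j)}(t_{u,a})$ arbitrarily, subject to $\psi(0)=0$. By triangularity, $\Psi$ is a submersion at $\sigma_0$. It maps our set into the product of the $M+1$ proper subvarieties $\{\Phi(x^a,\cdot)=0\}$. This gives the required codimension. \qed

\subsection{Tanh}

We use the following theorem of \citet{ax}. If $y_1,\dots,y_m\in\mathbb C[[x_1,\dots,x_n]]$ have no constant term and are linearly independent over $\mathbb Q$, then
\[
\operatorname{trdeg}_{\mathbb C}\mathbb C(y_1,\dots,y_m,e^{y_1},\dots,e^{y_m})\geq m+\operatorname{rank}(\partial y_i/\partial x_j).
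\]
Let $Y_l$ be the $\mathbb Q$-span of the pre-activations of layers $1,\dots,l$, and let $K_l$ be the field generated over $\mathbb C(x)$ by $e^y$ for $y\in Y_l$. Then $\cA_l\subset K_l$ and $Y_{l+1}\subset K_l$.

First, the exponentials of a basis of $Y_l$ are algebraically independent over $\mathbb C(x)$. To see this, extend the basis to a basis $y_1,\dots,y_m$ of $Y_l+\sum_j\mathbb Qx_j$. Its Jacobian has rank $n$. The field in Ax's theorem is algebraic over $\mathbb C(x,e^{y_1},\dots,e^{y_m})$, so these $n+m$ generators are algebraically independent.

We now prove the proposition by induction on $l$, allowing coefficients in $K_{l-1}$. The $\mathbb Q$-span of the given $p_i$ meets $Y_{l-1}$ only in zero. For $l=1$ this is clear. For $l\ge2$, its elements are linear combinations of activations of layer $l-1$, whereas $Y_{l-1}\subset K_{l-2}$, so it follows from the induction hypothesis.

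Consequently, the exponentials $\chi_1,\dots,\chi_q$ of a basis of the lattice generated by the $2p_i$ are algebraically independent over $K_{l-1}$. Each $e^{2p_i}$ is a Laurent monomial in them, and the exponent vectors are non-zero and distinct up to sign. The given relation is an identity in $K_{l-1}(\chi_1,\dots,\chi_q)$. Substitute suitable integer powers of one variable $t$ for the $\chi_j$, so that $e^{2p_i}$ becomes $t^{m_i}$ with the $|m_i|$ positive and distinct. Then $\sigma(p_i),\sigma'(p_i),\sigma''(p_i)$ become rational functions of $t$ whose poles are the roots of $t^{m_i}=-1$, with exact orders $1,2,3$ respectively.

If some triple $(a_i,b_i,c_i)$ is non-zero, take the one with the largest $|m_i|$. Only its terms have a pole at $t=\exp(\pi\sqrt{-1}/|m_i|)$, and they cannot cancel because their orders differ. Hence all triples vanish, and so does $a_0$. \qed

\section{Proofs of Theorem~\ref{thm:repel} and Proposition~\ref{prop:zero}}\label{app:repel}

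\subsection{Patterns and Responses}

The \emph{window} $U_l$ is the finite set of units $u$ of layer $l$ such that $z_u=\pm\tau_l^\kappa z_{l,j}$ for some channel $j$ and some $0\le\kappa<k_{l+1}$. The coefficient of $u\in U_l$ in a channel of layer $l+1$ is a signed sum of weights. Different pairs of a channel and a unit involve disjoint, non-empty sets of weights. For a member $i$ of a class $C$, we write $p_{l,i}=\epsilon_i\tau_l^{t_i}p_C$. The class is \emph{shifted} if some $t_i\neq0$.

The \emph{pattern} of $\W$ records the vanishing channels, the classes with their signs and shifts, and which merged weights are non-zero. There are finitely many patterns. By Proposition~\ref{prop:free}, the $z_u$ of one layer are linearly independent. Therefore a channel vanishes exactly when its coefficients do, and two channels are equivalent exactly when their coefficients agree up to sign and shift. It follows that a pattern is described by linear equations and inequations in $\W$. Let $S$ be the linear space defined by the equations.

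On $S$, the prescribed relations among channels persist, and the non-zero merged weights of the pattern can be varied independently. The function $f$ depends only on those belonging to essential classes, which form a vector $\eta\in\R^e$. We write $\delta$ for a directional derivative in $\eta$, and $T$ for the space of all $\delta f$. At a critical point, $\rho(T)=0$. For an essential class $C$,
\begin{equation}\label{eq:delta}
\delta p_C=\sum_{u:\;w_{C,u}\neq0}\bigl(\delta w_{C,u}\,z_u+w_{C,u}\,\sigma'(p_u)\,\delta p_u\bigr),
\end{equation}
where the second term is absent in the first layer.

Let $R_j(q)$ be the first-order change of $f$ when a function $q$ is added to the pre-activation of channel $j$. Let $D_C(q)$ be the analogous response of the merged network when $q$ is added to $p_C$. Thus $\partial f/\partial w_{C,u}=D_C(z_u)$. If $B$ is essential and not shifted, then
\begin{equation}\label{eq:sum}
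\sum_{j\in B}\epsilon_jR_j(q)=D_B(q),
\end{equation}
because this simultaneous perturbation preserves the relations among channels in all later layers.

\begin{lemm}\label{lem:peel}
For every essential class $C$ of each layer $m\geq1$, let $q_C\in\cA_{m-1}$ have degree at most $m+1$. Define recursively
\[
v_C=q_C+\sum_uw_{C,u}\,\sigma'(p_u)\,v_u,\qquad v_{(C,t)}=\tau_m^tv_C,
\]
with $v_C=q_C$ in the first layer. Fix $l\geq1$. Suppose that $\sum_CD_C(q_C)=0$, and that in every layer $m>l$,
\[
q_C=\sum_u\bigl(a_{C,u}\,z_u+c_{C,u}\,\sigma''(p_u)\bigr),
\]
with units $u$ of layer $m-1$ and coefficients in $\cA_{m-2}$. Then these coefficients vanish, and $v_C=0$ for every essential class $C$ of layer $l$.
\end{lemm}

\begin{proof}
By the chain rule, $v_C$ is the total first-order change of $p_C$. It lies in $\cA_{m-1}$, and it vanishes at the outputs by hypothesis. Suppose that $v_C=0$ for all essential classes of a layer $m>l$. Proposition~\ref{prop:free}, applied to layer $m-1$, gives $a_{C,u}=c_{C,u}=0$ and $w_{C,u}v_u=0$. Every essential class of layer $m-1$ has a unit $u$ with $w_{C,u}\neq0$ for some essential $C$. Hence $v$ vanishes on that layer as well, and we conclude by downward induction.
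\end{proof}

We record two consequences.
\begin{enumerate}[label=(\Roman*),itemsep=2pt]
\item The functions $D_C(z_u)$, for $C$ essential and $u$ in the window of the preceding layer, are linearly independent. In particular, $\dim T=e$. This is the case $l=1$.
\item If $\sum_BD_B(q_B)=\delta f$, where $B$ runs over the essential classes of one layer, then $q_B=\delta p_B$ for all $B$. Indeed, the lemma applies to the difference of the two sides, for which $v_B=\delta p_B-q_B$.
\end{enumerate}

\subsection{Counting Equations}

\begin{lemm}\label{lem:count}
Fix a network function $f$ and an $m$-dimensional space $H$ of definable analytic functions, with $H\subseteq\mathcal V$ if $N=\infty$. The data for which $\rho(H)=0$ form a set of codimension at least $\min(m,N)$. The data for which, in addition, a non-zero element of $H$ vanishes at all inputs form a set of codimension at least $N$.
\end{lemm}

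\begin{proof}
For $N=\infty$, the first set is $f+H^\perp$ and the second is understood to be empty. For finite $N$, let $b$ be the rank of the evaluation of $H$ at the inputs. For fixed inputs, the condition $\rho(H)=0$ defines an affine space of labels of codimension $b$. This settles the case $b=m$.

If $b<m$, some set of at most $b$ inputs has the same evaluation kernel as the whole sample. This kernel is non-zero, and each remaining input lies in its common zero set, a proper analytic subset determined by the chosen inputs. Such samples have codimension at least $N-b$. The total codimension is at least $N$.
\end{proof}

Taking the union over a family gives the following principle.

\begin{quote}
$(\ast)$\quad Suppose that $f$ and a space $H$ of dimension $m+1$ depend definably on $m<N$ parameters. Then, for generic data, no value of the parameters satisfies $\rho(H)=0$.
\end{quote}

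Call $h$ a \emph{witness} if $\rho(h)=0$, if $h\notin T$, and if $h$ is given by a formula depending only on the pattern and on $\eta$. We use finitely many such formulas below. By $(\ast)$ with $H=T+\R h$, for generic data no critical point of size less than $N$ has a witness. All the functions to which we apply $(\ast)$ are derivatives of $f_\W$ in the weights, so they lie in $\mathcal V$ when $\sigma$ is a polynomial.

\subsection{Proof of Theorem~\ref{thm:repel}}

Let $\W$ be as in the theorem, so that its Hessian is positive semi-definite. If $f$ is constant on a line $\W+\R\nu$, then $\partial_\nu^2\cL=0$, and $\nu$ lies in the kernel of the Hessian. By \eqref{eq:hess},
\begin{equation}\label{eq:flat}
\rho(\partial_\nu\partial_\xi f)=0\qquad\text{for all }\xi\in\cW.
\end{equation}
Since $f\neq0$, every layer has an essential class. Let $l_0$ be the last layer containing a shifted class, and put $l_0=1$ if there is none. For MLPs there are no shifted classes, and Step~3 can be skipped.

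\paragraph{Step 1: all classes in layers $l\geq l_0$ are essential.}
Suppose that $A$ is an inessential class of such a layer. Choose a unit $u_0\in U_l$ of $A$ and an essential class $B$ of layer $l+1$. The class $B$ is not shifted. Let $\zeta\in\R^{e'}$ collect the non-zero incoming merged weights of $A$ and of all inessential classes from which a chain of non-zero merged weights leads to $A$. Then $p_{u_0}$ depends only on $(\eta,\zeta)$, and $e+e'$ is at most the size of $\W$.

Let $\xi$ be a direction that adds $\epsilon_jz_{u_0}$ to the pre-activation of each $j\in B$. By \eqref{eq:sum}, $\partial_\xi f=D_B(z_{u_0})$ throughout $S$. Varying $\zeta$ along a line in $S$ leaves $f$ constant. By criticality and \eqref{eq:flat}, $\rho$ annihilates the $e'+1$ functions
\[
D_B(z_{u_0}),\qquad D_B\bigl(\sigma'(p_{u_0})\,\partial p_{u_0}/\partial\zeta_b\bigr),\quad b=1,\dots,e'.
\]
These are linearly independent modulo $T$. Indeed, by (II), a relation would give
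\[
c\,z_{u_0}+\sigma'(p_{u_0})\,\delta'p_{u_0}=\delta p_B
\]
for a scalar $c$ and a directional derivative $\delta'$ in $\zeta$. By \eqref{eq:delta}, the right-hand side involves only essential units of layer $l$. Proposition~\ref{prop:free} gives $c=0$ and $\delta'p_{u_0}=0$. Then $\delta'=0$, by (I) applied to the network whose output is $p_A$.

We have found $e+e'+1$ independent equations with $e+e'<N$ parameters, contradicting $(\ast)$.

\paragraph{Step 2: equations from equivalent channels.}
Let $C$ be a class of a hidden layer $l\ge l_0$, and let $i\in C$. Let $u$ be an essential unit of layer $l-1$ whose translate $\tau_l^{t_i}u$ lies in $U_{l-1}$, and put $g=\sigma'(p_C)z_u$. Let $\xi$ be a direction that adds $\tau_l^{t_i}z_u$ to $p_{l,i}$. Since $\tanh'$ is even, the chain rule gives, for either kind of activation,
\begin{equation}\label{eq:single}
\partial_\xi f=\sum_{j,\kappa}W_{l+1}[j,i,\kappa]\,R_j(\tau_l^{t_i+\kappa}g).
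\end{equation}
Suppose that the unit $(C,t_i+\kappa)$ also enters the window through another member $i'\ne i$, and fix a class $B$ of layer $l+1$. Let $\nu$ add $\epsilon_j$ to $W_{l+1}[j,i,\kappa]$ for every $j\in B$, and compensate this in the corresponding weights from $i'$. Along $\nu$, no pre-activation changes, and neither do the responses $R_j$ of layer $l+1$. By \eqref{eq:sum}, \eqref{eq:flat} and \eqref{eq:single},
\begin{equation}\label{eq:dup}
\rho\bigl(D_B(\tau_l^{t_i+\kappa}g)\bigr)=0.
\end{equation}

We next decide when such functions lie in $T$. For a non-zero real vector $\alpha=(\alpha_{B,t})$, put $h_\alpha=\sum_{B,t}\alpha_{B,t}D_B(\tau_l^tg)$. We claim that
\begin{equation}\label{eq:test}
h_\alpha\in T\quad\Longrightarrow\quad w_{C,u}\neq0\ \text{ and $\alpha$ is proportional to }(w_{B,(C,t)})_{B,t}.
\end{equation}
Suppose that $h_\alpha=\delta f$. Apply (II) and compare the coefficients of $\sigma'(p_{(C,t)})$ in \eqref{eq:delta}. This gives $\alpha_{B,t}z_u=w_{B,(C,t)}\,\delta p_C$ for all $B,t$. Hence $\delta p_C=\lambda z_u$ and $\alpha_{B,t}=\lambda w_{B,(C,t)}$ for some $\lambda\neq0$. Comparing the coefficients of $z_u$ in \eqref{eq:delta} for $C$ gives $w_{C,u}\neq0$. This proves \eqref{eq:test}.

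\paragraph{Step 3: no class is shifted.}
Suppose that $C$ is a shifted class of layer $l=l_0$. Let $E$ be the set of essential units in $U_{l-1}$. The units with $w_{C,u}\neq0$ lie in $\tau_l^{-t_i}E$ for every $i\in C$. The set $E$ is finite and non-empty, so it is not contained in a non-trivial translate of itself. Therefore, for every $i\in C$, there is a unit $u\in\tau_l^{-t_i}E$ with $w_{C,u}=0$. We apply Step~2 with such a unit. By \eqref{eq:test}, no $h_\alpha$ lies in $T$.

If two members of $C$ share a unit of $U_l$, then \eqref{eq:dup} provides a witness. Otherwise, each unit of $C$ in $U_l$ comes from a single member. In that case $W_{l+1}[j,i,\kappa]=\epsilon_i\epsilon_jw_{B,(C,t_i+\kappa)}$ for $j\in B$, and this weight is zero if channel $j$ vanishes. All classes of layer $l+1$ are essential and not shifted, so \eqref{eq:single} becomes
\[
\partial_\xi f=\epsilon_i\sum_{B,\kappa}w_{B,(C,t_i+\kappa)}\,D_B(\tau_l^{t_i+\kappa}g).
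\]
Since $C$ is essential, we can choose $i$ for which these coefficients are not all zero. Then $\partial_\xi f$ is a witness.

Both cases are impossible, which proves (ii). In particular $l_0=1$, and every class is essential by Step~1.

\paragraph{Step 4: no hidden channel vanishes.}
Suppose that $p_{l,i}=0$. Choose a class $B$ of layer $l+1$ and a unit $u\in U_{l-1}$. Let $\nu$ add $\epsilon_j$ to $W_{l+1}[j,i,0]$ for all $j\in B$, and let $\xi$ add $z_u$ to $p_{l,i}$. Since $\sigma(0)=0$, the function is constant along $\nu$, and $\partial_\nu\partial_\xi f=\sigma'(0)D_B(z_u)$. If this function belonged to $T$, then (II) would give $z_u=\delta p_B$. As $z_u$ is a non-zero element of $\cA_{l-1}$, this contradicts \eqref{eq:delta} and Proposition~\ref{prop:free}. By \eqref{eq:flat}, we have a witness. This completes the proof of (i).

\paragraph{Step 5: conclusion.}
If $w_{C,u}=0$ for some $u$ in the window preceding $C$, then $D_C(z_u)$ is a derivative of $f$ by \eqref{eq:sum}, and it lies outside $T$ by (I). It would be a witness, so (iii) holds.

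Finally, suppose that $n_l<d_l$. By (i), some class $C$ of layer $l$ has two members, and by (ii) they share all their units. Thus \eqref{eq:dup} holds for each of the $k_{l+1}n_{l+1}$ pairs $(B,\kappa)$. If there are at least two pairs, one of the corresponding coordinate vectors $\alpha$ is not proportional to the outgoing merged weights of $C$. By \eqref{eq:test}, $h_\alpha$ is then a witness. Hence $k_{l+1}n_{l+1}=1$, which is (iv). \qed

\subsection{Proof of Proposition~\ref{prop:zero}}\label{app:zero}

Let $\W$ be a local minimum with $f_\W=0$, and let $l$ be the first layer in which all pre-activations vanish. Let $S'$ be the linear space of weights whose first $l$ layers satisfy the equations of the pattern of $\W$, the later layers being arbitrary. Then $f=0$ on $S'$. The points of $S'$ near $\W$ are local minima, so $\nabla\cL$ vanishes on all of $S'$ by analyticity.

The space $S'$ contains a point where some derivative $h=\partial_\xi f$ is non-zero. To obtain one, keep the first $l$ layers of $\W$, set all later weights to $1$, and vary a weight of layer $l$ that reads a non-vanishing channel $z$. Each coordinate of the derivative that is affected equals $\sigma'(0)^{L-l}$ times a non-empty sum of shifts of $z$. Such a sum is non-zero, because distinct units are linearly independent.

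There are finitely many spaces $S'$, so we can fix one such point and derivative for each of them, independently of the data. Criticality at that point requires $\sum_ay^a\cdot h(x^a)=0$, or $\langle f^*,h\rangle=0$ when $N=\infty$. This fails for generic data. \qed

\section{Proof of Theorem~\ref{thm:attract}}\label{app:attract}

Partition the $d_l$ channels of each layer into $n_l$ non-empty groups, and let $M_l\subseteq\R^{d_l}$ be the space of vectors that are constant on each group. Decomposing every matrix $W_l[\cdot,\cdot,\kappa]$ into blocks gives
\[
\cW=\cW_{\mathrm{mer}}\oplus\cW_{\mathrm{flat}}\oplus\cW_{\mathrm{split}},
\]
where the summands consist of the blocks $M_{l-1}\to M_l$, $\ M_{l-1}^\perp\to\R^{d_l}$, and $M_{l-1}\to M_l^\perp$, respectively. Merging the groups identifies $\cW_{\mathrm{mer}}$ with the weight space of the network with channel numbers $\mathbf n$. Choose a generic $\W^*\in\cW_{\mathrm{mer}}$. Its merged weights are all non-zero and, by Proposition~\ref{prop:free}, its classes are the groups. All points of the affine space $F=\W^*+\cW_{\mathrm{flat}}$ have the same pre-activations, the same function, and type $\mathbf n$.

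\paragraph{Flat directions.} We claim that, at every point of $F$, the response $R_i$ of a channel $i\in C$ is a scalar multiple of $D_C$. We argue downwards in the layer $l$. If $n_l=d_l$, then $C=\{i\}$ and the claim is \eqref{eq:sum}. Otherwise, by admissibility, $k_{l+1}=1$ and layer $l+1$ has a single class $B$. Write $w_C\neq0$ for the only outgoing merged weight of $C$. Then
\[
R_i(q)=\sum_{j\in B}W_{l+1}[j,i,0]\,R_j(\sigma'(p_C)q),\qquad D_C(q)=w_C\,D_B(\sigma'(p_C)q),
\]
and each $R_j$ is a multiple of $D_B$. This proves the claim.

Consequently, all derivatives of $f$ at points of $F$ lie in $T$. If $\rho(T)=0$, then $F$ consists of critical points, and $\cW_{\mathrm{flat}}$ lies in the kernel of the Hessian.

\paragraph{Splitting directions.} Let $\xi\in\cW_{\mathrm{split}}$. For a channel $i$ of layer $l$, put $\gamma_i=\sum_{j,\kappa}\xi_l[i,j,\kappa]\,\tau_{l-1}^\kappa z_{l-1,j}$. The $\gamma_i$ sum to zero over each class. If $\xi\neq0$, they are not all zero, by linear independence of the units. Let $g_C$ be the mean of $\gamma_i^2$ over $i\in C$.

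The weights $\W^*+\varepsilon\xi$ read each layer only through the means of the activations over its classes. The mean over $C$ differs from the activation of the mean pre-activation by $\frac12\varepsilon^2\sigma''(p_C)g_C+O(\varepsilon^3)$. Therefore
\begin{equation}\label{eq:split}
f_{\W^*+\varepsilon\xi}=f_{\W^*}+\frac{\varepsilon^2}2\sum_Ch_C(g_C)+O(\varepsilon^3),\qquad h_C(g)=w_C\,D_B\bigl(\sigma''(p_C)\,g\bigr).
\end{equation}
Here $C$ runs over the classes with at least two members, and $B$ is the single class of the following layer. The same expansion holds at every nearby point of $\cW_{\mathrm{mer}}$. Hence the Hessian has no mixed terms between $\cW_{\mathrm{mer}}$ and $\cW_{\mathrm{split}}$, and its value on $\xi$ is $\sum_C\rho(h_C(g_C))$.

\paragraph{Choice of the data.} Let $G_C$ be the span of the products $z_uz_{u'}$ of units in the window preceding $C$. By Lemma~\ref{lem:peel} with $l=1$, the linear map
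\[
\bigl(\delta,(g_C)_C\bigr)\longmapsto\delta f+\sum_Ch_C(g_C),\qquad g_C\in G_C,
\]
is injective. On its image $H$, we can thus define a linear functional by
\[
\rho_0\Bigl(\delta f+\sum_Ch_C(g_C)\Bigr)=\sum_C\int g_C(x)\,dx,
\]
where the integrals are over the unit cube of the input variables involved.

Let $N\geq\dim H$, and choose inputs on which the evaluation of $H$ is injective. Some vector of residuals then induces $\rho_0$ on $H$. Choose the labels so that the residuals at $\W^*$ are $\beta$ times this vector, with $\beta>0$. For $N=\infty$, choose $f^*$ in the same way.

Now $\rho(T)=0$, and by \eqref{eq:split} the Hessian is positive definite on $\cW_{\mathrm{split}}$. On $\cW_{\mathrm{mer}}$, it is the Gram matrix of linearly independent derivatives plus $O(\beta)$, so it is positive definite for small $\beta$. By the implicit function theorem, for all nearby data the restriction of $\cL$ to $\cW_{\mathrm{mer}}$ has a nearby critical point, again denoted by $\W^*$, at which both blocks remain positive definite.

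For these data, $F$ is an affine space of critical points, and the Hessian at $\W^*$ is positive definite on a complement of its direction. By the Morse--Bott lemma, the points of $F$ near $\W^*$ are local minima. By the stable manifold theorem, every gradient flow trajectory starting near $\W^*$ converges to one of them. All of them have type $\mathbf n$. \qed

\end{document}
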